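\documentclass{amsart}
\usepackage{amssymb,amsthm}
\newcommand\car{{\mathbf 1}}
\newcommand\R{{\mathbb R}}
\newcommand\Z{{\mathbb Z}}
\newcommand\T{{\mathbb T}}
\newcommand\F{{\mathcal F}}
\newcommand\pp{{\mathbf P}}
\newcommand\esp[1]{{\mathbf E}\left[#1\right]}
\newcommand\pr[1]{{\mathbf P}\left[#1\right]}
\newcommand\Card{\operatorname{Card}}
\newcommand\dist{\operatorname{dist}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{cor}{Corollary}

\begin{document}
\title[Finiteness of the generalized backwards scheme]{Finiteness of the generalized backwards scheme for piecewise translations with smooth noise, and for random double rotations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the stochastic recursion $X\circ\theta=\varphi(X)$ when $\varphi$ is a piecewise translation of the half-line reflected at $0$, as for the workload of the single-server queue with impatient customers. Take any integrable stationary ergodic input with negative drift at infinity, and perturb each of its coordinates by an independent, integrable i.i.d. noise having a smooth density, however small. We show that the generalized backwards scheme then converges to a finite non-empty set. A stationary solution thus exists on an explicit finite extension, and every solution on every extension takes its values in this set. No lattice or renovation assumption is made. Without noise, we exhibit a queue with bounded i.i.d. input that has no stationary workload on any extension. We finally prove that the attractor of the random double rotation of Gorodetski and Kleptsyn is a single point, for every arc and every irrational angle. This disproves their conjecture that it is a Cantor set.
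\end{abstract}
\maketitle
\noindent\textbf{Keywords:} Stochastic recursions, Backwards scheme, Enriched probability space, Queues with impatience, Interval translation maps, Random attractors.

\section{Introduction}

The equilibrium of a recursion $X_{n+1}=\varphi_n(X_n)$ with stationary ergodic input is classically constructed by starting the system further and further in the past. This succeeds when the driving maps are monotonic and continuous (Loynes \cite{Loynes}), or when renovating events erase the initial condition (Borovkov and Foss \cite{BF}). In other cases the probability space may have to be enlarged, as was done by Lisek \cite{Lisek}, Flipo \cite{Flipo} and Neveu \cite{Neveu}, and through weak limits by Anantharam and Konstantopoulos \cite{AK}.

Moyal \cite{Moyal} brought these constructions together by running the backwards scheme from a whole set of initial values. The sets of values reached at time $0$ decrease to a random set $H$. If $H$ is \emph{finite and non-empty}, it carries an explicit extension on which the recursion is solved. The stability problem then comes down to knowing when $H$ is finite.

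The main test case is the single-server queue with impatient customers. For independent inputs it was studied by Baccelli, Boyer and H\'ebuterne \cite{BBH}. For ergodic inputs, the results of \cite{MoyalFIFO,Moyal,MoyalS} require either a renovating event, or service and inter-arrival times lying in a common lattice. Outside of these cases there is no visible reason for $H$ to be finite. The driving map is a piecewise translation, and as long as the queue does not empty it contracts nothing: every step of the scheme is a union of non-degenerate intervals. For deterministic maps of this kind the limit may be a Cantor set \cite{BK}, and it is a finite union of intervals for an open dense set of parameters \cite{DSS}.

Our first result is that any amount of smooth noise makes $H$ finite. We prove it for piecewise translations of the half-line with any number of thresholds, under a regularity assumption on the conditional laws of the input and a non-degeneracy assumption (Theorem \ref{thm:main}). Both hold when an \emph{arbitrary} integrable stationary ergodic input, with negative drift at infinity, has all its coordinates perturbed by independent smooth noises (Proposition \ref{pro:noise}). For such inputs the extension of \cite{Moyal} always exists, and it accounts for all stationary solutions. If in addition the service times of the queue are i.i.d. and the queue never empties, the scheme converges almost surely to a single point (Proposition \ref{pro:indep}). Some assumption on the input is necessary: Example 2 is a queue that has no stationary workload on any extension.

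The closest earlier work on this collapse without contraction is that of Gorodetski and Kleptsyn \cite{GK}. They consider the map of the circle that shifts an arc by a fixed irrational angle, followed by a uniform rotation. They show that the backwards images of Lebesgue measure converge to a Dirac mass. No Lyapunov exponent is negative here, in contrast with the theory of atomic equilibria of Le Jan \cite{LeJan}. The mechanism they found is that two points at distance $r$ are separated at a rate of order $r$, while $\int_0 dr/r$ diverges. We rely on this idea throughout.

Their theorem describes Lebesgue-typical initial points, whereas $H$ records all of them. For the limit set itself, they conjectured that it is almost surely a Cantor set (\cite{GK}, Conjecture 1). Volk \cite{Volk} proved that it is Lebesgue-negligible in a related model. Our second result is that the conjecture fails for every arc and every irrational angle: the limit set is a single point (Theorem \ref{thm:rot}).

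Both proofs consider the $\delta$-neighbourhood of the limit set. Its size increases only when a discontinuity falls in the set or in one of its gaps shorter than $\delta$, and it decreases when two pieces overlap. Stationarity forces these two effects to balance at every scale $\delta$. We show that an infinite set does not have enough short gaps for this.

The paper is organized as follows. Section \ref{sec:prelim} introduces the recursion and its backwards scheme. The finiteness theorem is proved in Section \ref{sec:main}, and applied to the queue with impatient customers in Section \ref{sec:queue}. Section \ref{sec:rot} deals with random double rotations.

\section{Preliminary}
\label{sec:prelim}

We write $|S|$ for the Lebesgue measure of $S$. A \emph{gap} of a compact set is a bounded connected component of its complement.

Let $(\Omega,\F,\pp,\theta)$ be a stationary ergodic dynamical system, with $\theta$ invertible. A \emph{stationary extension} is an invertible probability-preserving system, not necessarily ergodic, of which it is a factor. Let $\F_0\subset\F$ be a $\sigma$-field such that $\F_n:=\theta^{-n}\F_0$ increases with $n$. The \emph{input} consists of real, integrable, $\F_1$-measurable r.v.'s: thresholds $D=(D_1,\dots,D_p)$, jumps $\sigma=(\sigma_1,\dots,\sigma_p)$, and $\xi$ such that $\esp{\xi}>0$. We set
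\begin{equation}
\label{eq:phi}
\varphi(x)=\Bigl[x+\sum_{i=1}^p\sigma_i\car_{\{x\le D_i\}}-\xi\Bigr]^+,\quad x\in\R_+,
\end{equation}
and look for finite solutions of
\begin{equation}
\label{eq:rec}
X\circ\theta=\varphi(X)\quad\mbox{a.s.}
\end{equation}
Denote $\Phi^n_\omega=\varphi_{\theta^{-1}\omega}\circ\dots\circ\varphi_{\theta^{-n}\omega}$. Let $M=\max_iD_i^++\sum_i\sigma_i^+$ and
$$Z=\Bigl[\sup_{i\ge1}\Bigl(M\circ\theta^{-i}-\sum_{j=1}^i\xi\circ\theta^{-j}\Bigr)\Bigr]^+,\qquad G=[0,Z].$$
The r.v. $Z$ is $\F_0$-measurable, and a.s. finite by Birkhoff's Theorem. We have $\varphi(x)\le[x\vee M-\xi]^+$ and $Z\circ\theta=[Z\vee M-\xi]^+$. Hence $\varphi(G)\subset G\circ\theta$, and by induction
\begin{equation}
\label{eq:dom}
\Phi^n(x)\le Z\vee\Bigl(x-\sum_{j=1}^n\xi\circ\theta^{-j}\Bigr).
\end{equation}
The generalized backwards scheme of \cite{Moyal} is the decreasing sequence $H^n=\Phi^n(G\circ\theta^{-n})$, and its limit is $H=\bigcap_nH^n$.

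Suppose that $H$ has a constant finite cardinal $c\ge1$, and that $\varphi$ maps $H$ bijectively onto $H\circ\theta$. Endow $\tilde\Omega=\{(\omega,x);\,x\in H_\omega\}$ with the probability $\tilde\pp$ that has marginal $\pp$ and is uniform on each $H_\omega$. It is invariant under $\tilde\theta(\omega,x)=(\theta\omega,\varphi_\omega(x))$, and $\tilde X(\omega,x)=x$ solves (\ref{eq:rec}). This is the extension constructed in \cite{Moyal}.

As $\varphi$ is discontinuous, we work with a closed version of the scheme. The set-valued map $\hat\varphi(x)=\{\varphi(x),\varphi(x+)\}$ has a closed graph and sends $G$ into $G\circ\theta$. Define $K^n$ like $H^n$, with $\hat\varphi$ in place of $\varphi$. These non-empty compact sets decrease to a non-empty, $\F_0$-measurable compact set $K\subset G$. By compactness and the closed graph property, $\bigcap_n\hat\varphi(K^n)=\hat\varphi(K)$, that is,
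\begin{equation}
\label{eq:K}
K\circ\theta=\hat\varphi(K).
\end{equation}

\section{A finiteness result}
\label{sec:main}

A probability density $f$ is said to be \emph{$L$-smooth} if it is $C^2$ on $\R$, with $f$, $|f'|$ and $|f''|$ bounded by $L$. It is \emph{smooth} if this holds for some $L$. Its support may be arbitrarily short.

We say that $\varphi$ \emph{breaks} the interval $[x,y]$ if the latter contains a threshold, or if $\varphi(x)=0$. Otherwise, $\varphi$ translates it rigidly. An interval \emph{breaks within $n$ steps} if one of the maps $\varphi,\dots,\varphi\circ\theta^{n-1}$, applied in turn, breaks its current image. Our assumptions, which refer to regular conditional laws, are the following.

\medskip
\noindent\textbf{(H1)} \emph{For some constant $L$,}
\begin{itemize}
\item \emph{given $\F_0$, each $D_i$ has a density bounded by $L$;}
\item \emph{given $\F_0$ and $D$, each non-empty sum $\sum_{i\in I}\sigma_i$ has an $L$-smooth density;}
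\item \emph{given $\F_0$, $D$ and $\sigma$, the r.v. $\xi$ has an $L$-smooth density.}
\end{itemize}

\noindent\textbf{(H2)} \emph{There exist $B\in\F_0$ of positive probability, an integer $n_0$ and $\kappa,r_0>0$ such that a.s. on $B$, for all $x<y$ in $G$ with $y-x\le r_0$,}
$$\pr{[x,y]\mbox{ breaks within $n_0$ steps}\mid\F_0}\ge\kappa(y-x).$$

We assume (H1) until the end of subsection \ref{subsec:orig}. Fix $\delta>0$. For a non-empty compact $S\subset\R$, let $S^\delta=S+[0,\delta]$ and $V(S)=|S^\delta|$. Let $m_S$ be the image of Lebesgue measure on $S^\delta$ under $w\mapsto\max(S\cap(-\infty,w])$. Thus $m_S$ is Lebesgue measure on $S$ plus, at each $x\in S$, an atom of mass $\delta\wedge\dist(x,S\cap(x,\infty))$. Writing $\|\cdot\|$ for the total mass, we have for any interval $I$
\begin{equation}
\label{eq:m}
\|m_S\|=V(S)\ge\delta,\qquad m_S(I)\le|I|+\delta,\qquad m_{S\cup S'}\le m_S+m_{S'}.
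\end{equation}
Let $F$ be the union of $K$ and of its gaps of length at most $\delta$, and set
$$\beta(\delta)=\esp{\frac{\delta|F|}{V(K)^2}},\qquad u(\delta)=\esp{\frac{\delta}{V(K)}}.$$

\begin{lemma}
\label{lem:scales}
As $\delta\to0$, we have $u(\delta)\to\esp{1/\Card K}$ and $\liminf\beta(\delta)\log(1/\delta)=0$.
\end{lemma}
\begin{proof}
If the gaps of $K$ have lengths $r_i$, then $V(K)=|K|+\delta+\sum_ir_i\wedge\delta$. Hence $\delta/V(K)$, which lies in $(0,1]$, tends to $1/\Card K$. Its derivative in $\delta$ is a.e. equal to $|F|/V(K)^2$. Therefore $\int_0^1\beta(\delta)\,d\delta/\delta\le1$, whereas $\int_0d\delta/(\delta\log(1/\delta))$ diverges.
\end{proof}

We now decompose one step of the recursion. The thresholds divide $\R$ into at most $p+1$ closed intervals $I_j$, numbered from left to right. Let $s_j$ be the value of $\sum_i\sigma_i\car_{\{x\le D_i\}}$ in the interior of $I_j$, and let $K_j=K\cap I_j$, empty pieces being discarded. Set
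$$K'=\bigcup_j(K_j+s_j),\qquad K''=\{x\vee\xi;\,x\in K'\},$$
so that $K\circ\theta=K''-\xi$ by (\ref{eq:K}). The corresponding volumes
$$V_0=V(K),\quad V_1=\sum_jV(K_j),\quad V_2=V(K'),\quad V_3=V(K'')=V_0\circ\theta$$
satisfy $V_0\le V_1$ and $V_1\ge V_2\ge V_3$. Let $\Lambda=1/V_3-1/V_1$, so that
\begin{equation}
\label{eq:loss}
\frac{V_1-V_2}{V_1^2}+\frac{V_2-V_3}{V_1^2}\le\Lambda.
\end{equation}
For $j<k$, let $f_{jk}$ be the density of $s_j-s_k$ given $\F_0$ and $D$. It is $L$-smooth.

\begin{lemma}
\label{lem:volume}
Almost surely, $m_{K_j}=m_K|_{I_j}+\gamma_j$ for positive measures $\gamma_j$ such that $\sum_j\|\gamma_j\|=V_1-V_0$. Moreover,
\begin{equation}
\label{eq:balance}
\esp{\Lambda}\le\esp{(V_1-V_0)/V_0^2}\le pL\beta(\delta),
\end{equation}
and for $j<k$,
\begin{equation}
\label{eq:overlap}
\iint f_{jk}(y-x)\,m_{K_j}(dx)\,m_{K_k}(dy)\le\esp{V_1-V_2\mid\F_0,D}+L\delta V_1^2.
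\end{equation}
\end{lemma}
\begin{proof}
The measure $m_K$ is $\F_0$-measurable, so a.s. no threshold is one of its atoms, and $m_K=\sum_jm_K|_{I_j}$. Passing from $m_K|_{I_j}$ to $m_{K_j}$ only raises the atom at $\max K_j$ to the mass $\delta$. That atom already has mass $\delta$ unless the right end of $I_j$ lies in $F$. Hence $\esp{V_1-V_0\mid\F_0}\le pL\delta|F|$. As $1/V_3$ and $1/V_0$ are bounded and have the same law, $\esp{\Lambda}=\esp{1/V_0-1/V_1}$, and (\ref{eq:balance}) follows.

Next, $V_1-V_2\ge|(K_j^\delta+s_j)\cap(K_k^\delta+s_k)|$. The conditional mean of the latter is the integral of $f_{jk}(w'-w)$ over $(w,w')\in K_j^\delta\times K_k^\delta$. Projecting $w$ on $K_j$ and $w'$ on $K_k$ changes $w'-w$ by at most $\delta$, which yields (\ref{eq:overlap}).
\end{proof}

So very little volume is lost in equilibrium. We show next that very few close pairs can then be created. For $\delta\le r\le1$, let $\Delta_r=\{(x,y);\,0<y-x\le r\}$ and
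$$\pi=V_0^{-2}\,(m_K\otimes m_K)|_{\Delta_r}.$$
Let $T$ be the random operator on measures that deletes the pairs $(x,y)$ such that $\varphi$ breaks $[x,y]$, and moves the other ones to $(\varphi(x),\varphi(y))$.

\begin{lemma}
\label{lem:pairs}
We have $\pi\circ\theta\le T\pi+R$, where the positive random measure $R$ satisfies
$$\esp{\|R\|}\le C\bigl(r(\beta(\delta)+\delta)+r^3+(\delta+r^2)u(\delta)\bigr)$$
for a constant $C$ depending only on $p$ and $L$.
\end{lemma}
\begin{proof}
Up to the translation by $-\xi$, we have $\pi\circ\theta=P/V_3^2$, where $P=(m_{K''}\otimes m_{K''})|_{\Delta_r}$. By (\ref{eq:m}), $\|P\|\le2rV_3$. So replacing $P/V_3^2$ by $P/V_1^2$ removes a mass at most $4r\Lambda$, which we put in $R$.

On $(\xi,\infty)$ we have $m_{K''}=m_{K'}\le\sum_jm_{K_j+s_j}$. The rest of $m_{K''}$ is an atom at $\xi$ of mass at most $\delta$, present only if $\xi\ge z:=\min K'$. Hence $P$ is dominated by the sum of three contributions.

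(a) \emph{Both points exceed $\xi$ and come from the same piece.} The pairs coming from $m_K|_{I_j}\otimes m_K|_{I_j}$ are unbroken. As $V_1\ge V_0$, their contribution to $P/V_1^2$ is dominated by $T\pi$. The other pairs involve some $\gamma_j$, and by (\ref{eq:m}) their mass is at most $4r(V_1-V_0)$.

(b) \emph{They come from two pieces $j<k$.} Given $\F_0$ and $D$, the points $x+s_j$ and $y+s_k$ are within distance $r$ with probability
$$\int_{-r}^rf_{jk}(y-x+t)\,dt\le2rf_{jk}(y-x)+Lr^3.$$
By (\ref{eq:overlap}), the conditional mean mass of these pairs is at most
$$2r\,\esp{V_1-V_2\mid\F_0,D}+(2Lr\delta+Lr^3)V_1^2.$$

(c) \emph{The lower point is $\xi$.} Let $W=(K')^\delta\cap(z+\delta,\infty)$. Then $V_2=\delta+|W|$ and $V_3=\delta+|W\cap(\xi+\delta,\infty)|$, so that $V_2-V_3\ge|W\cap(-\infty,\xi]|$. The mass of the pairs in question is at most
$$\delta\,\car_{\{\xi\ge z\}}\bigl|(K')^\delta\cap(\xi,\xi+2r]\bigr|\le\delta^2\car_{\{z\le\xi\le z+\delta\}}+\delta\,|W\cap(\xi,\xi+2r]|.$$
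Let $h$ be the density of $\xi$ given $\F_0$, $D$ and $\sigma$. As $h$ is $L$-Lipschitz, for all $w$,
$$\int_{w-2r}^wh\le2r\bigl(h(w)+2Lr\bigr),\qquad\int_w^\infty h\ge\frac{h(w)^2}{2L}\ge\delta h(w)-\frac{L\delta^2}2.$$
Integrating over $w\in W$, the conditional mean mass is at most
$$L\delta^3+2r\,\esp{V_2-V_3\mid\F_0,D,\sigma}+5Lr^2\delta V_1.$$

Divide the three error terms by $V_1^2$, which is determined by $\F_0$ and $D$, and take expectations. We conclude with (\ref{eq:loss}), (\ref{eq:balance}) and $\delta\le V_0\le V_1$.
\end{proof}

We can now state and prove our main result.

\begin{theorem}
\label{thm:main}
Let $\varphi$ be given by (\ref{eq:phi}), and suppose that \emph{(H1)} and \emph{(H2)} hold. Then:
\begin{enumerate}
\item[(i)] $H$ is a.s. finite and non-empty, of deterministic cardinal $c$, and $\varphi$ is a bijection from $H$ onto $H\circ\theta$;
\item[(ii)] for all $b>0$, $\sup_{0\le x\le b}\dist(\Phi^n(x),H)\to0$ a.s.;
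\item[(iii)] equation (\ref{eq:rec}) has a solution on the $c$-fold extension $\tilde\Omega$, and any solution on any stationary extension a.s. belongs to $H$.
\end{enumerate}
\end{theorem}
\begin{proof}
The operator $T$ is positive and does not increase mass. Iterating Lemma \ref{lem:pairs}, $\pi\circ\theta^{n_0}$ is dominated by the transported part of $\pi$ that remains unbroken for $n_0$ steps, plus a measure of mean mass at most $n_0\esp{\|R\|}$. But $\pi$ and $\pi\circ\theta^{n_0}$ have the same finite mean mass. So the mean $\pi$-mass of the pairs that break within $n_0$ steps is at most $n_0\esp{\|R\|}$.

Let $\Pi$ be the probability $V_0^{-2}m_K\otimes m_K$. By (H2), for $\delta\le r\le r_0\wedge1$,
$$\frac{\kappa r}2\,\esp{\car_B\,\Pi(r/2<y-x\le r)}\le n_0\,\esp{\|R\|}.$$
Fix $\rho\le r_0\wedge1$ and $\delta<\rho$. Divide by $r$, and sum over the values $r=2^{-i}\rho\ge\delta$, $i\ge0$. As $\Pi(|x-y|<\delta)\le3\delta/V_0$ by (\ref{eq:m}), we obtain
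$$\esp{\car_B\,\Pi(|x-y|\le\rho)}\le C'\bigl((\beta(\delta)+\delta)\log(2/\delta)+\rho^2+u(\delta)\bigr),$$
where $C'$ depends neither on $\rho$ nor on $\delta$.

On the other hand, $G$ is covered by at most $(Z+1)/\rho$ intervals of length $\rho$. So $\Pi(|x-y|\le\rho)\ge\rho/(Z+1)$ by the Cauchy--Schwarz inequality. Letting $\delta\to0$ along a sequence given by Lemma \ref{lem:scales},
$$\rho\,\esp{\frac{\car_B}{Z+1}}\le C'\rho^2+C'\,\esp{\frac1{\Card K}}.$$
Taking $\rho$ small shows that $K$ is finite with positive probability.

When $K$ is finite it a.s. contains no threshold, so that $K\circ\theta=\varphi(K)$. Thus $\Card K\circ\theta\le\Card K$ a.s., and by ergodicity $\Card K$ is a finite constant $c$. Hence $\varphi$ is a bijection from $K$ onto $K\circ\theta$. Finally, $K=\Phi^n(K\circ\theta^{-n})\subset H^n\subset K^n$ for all $n$, so $H=K$. This proves (i).

Fix $k$. By (\ref{eq:dom}), for $n$ large enough all trajectories started in $[0,b]$ at time $-n$ are in $G\circ\theta^{-k}$ at time $-k$. Hence $\Phi^n([0,b])\subset K^k$. The compact sets $K^k$ decrease to $H$, whence (ii).

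The existence statement in (iii) follows from (i). If $X$ is a solution on an extension, apply (\ref{eq:dom}) to its value at time $-n$, whose law does not depend on $n$. Letting $n\to\infty$ gives $X\le Z$ a.s. By stationarity, $X\in H^n$ for all $n$.
\end{proof}

\subsection{Resolution on the original space}
\label{subsec:orig}

\begin{cor}
\label{cor:orig}
Under \emph{(H1)} and \emph{(H2)}, there are at most $c$ ergodic laws for the pair $(\omega,X)$, where $X$ solves (\ref{eq:rec}) on an extension. If $c=1$ the solution is unique. It is then defined on the original space, $\F_0$-measurable, and equal to the a.s. limit of $\Phi^n(x)$, uniformly for bounded $x$.
\end{cor}
\begin{proof}
By (iii), each such law is dominated by $c\,\tilde\pp$, and distinct ergodic laws are mutually singular. The case $c=1$ follows from (ii) and (iii).
\end{proof}

The next result, which says that no single jump can make two points of $H$ collide, will be used to compute $c$.

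\begin{cor}
\label{cor:collide}
Under \emph{(H1)} and \emph{(H2)}, a.s. $f_{jk}(y-x)=0$ for all $j<k$, $x\in H\cap I_j$ and $y\in H\cap I_k$.
\end{cor}
\begin{proof}
For $\delta$ small enough, depending on the sample, $m_{K_j}$ is $\delta$ times the counting measure of $K_j$, and $V_1=c\delta$. Divide (\ref{eq:overlap}) by $V_1^2$ and take expectations. The right-hand side becomes at most $pL\beta(\delta)+L\delta$. We conclude with Lemma \ref{lem:scales} and Fatou's Lemma.
\end{proof}

\subsection{Applications}

We call \emph{perturbed input} any input obtained as follows. Start from an arbitrary integrable, stationary ergodic sequence in $\R^{2p+1}$. To each coordinate, add an integrable i.i.d. sequence having a smooth density (a bounded density is enough for the thresholds). These $2p+1$ noises are independent of one another and of the initial sequence. As above, we require $\esp{\xi}>0$. The product system is ergodic. We let $\F_0$ be generated by the whole initial sequence, and by the noises of negative index.

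\begin{proposition}
\label{pro:noise}
Any perturbed input satisfies \emph{(H1)} and \emph{(H2)}, so that Theorem \ref{thm:main} applies.
\end{proposition}
\begin{proof}
(H1) holds because convolution preserves $L$-smoothness. We check (H2). Let $\zeta_n$ be the noise added to $\xi$ at step $n$. Choose $t\ge\esp{\zeta_0}$ and $a,\eta>0$ such that its density is at least $\eta$ on $[t-4a,t+4a]$. Let $\mathcal H\supset\F_0$ be generated by all the data except $(\zeta_n)_{n\ge0}$.

For $x\in G$, run the recursion from $x$ with every $\zeta_n$ replaced by $t$. Let $w_k$, $k\ge1$, be its value at time $k$ before the positive part is taken. The input with $\zeta\equiv t$ is stationary ergodic, and its $\xi$ has a positive mean. So by (\ref{eq:dom}), $\sup_{x\in G}w_n$ is bounded above by a tight sequence of $\mathcal H$-measurable r.v.'s. Hence there are $n$, and $A\in\mathcal H$ of positive probability, such that on $A$ we have $w_n<na$ for all $x\in G$.

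Work on $A$, conditionally on $\mathcal H$. Let $r\le a$, and suppose that $[x,x+r]$ contains no threshold of step $0$, for otherwise it breaks at once. Let $k\ge1$ be the first index such that
$$J_k=[w_k-(k+1)a,\,w_k+(k+1)a]$$
meets $(-\infty,0]$ or contains a threshold of step $k$. Then $k\le n$. Put $S_j=\sum_{0\le i<j}(t-\zeta_i)$, and let $\mathcal E$ be the event that $|S_j|\le ja$ for $1\le j<k$.

On $\mathcal E$, the true recursion carries $[x,x+r]$ rigidly to $w_j+S_j+[0,r]\subset J_j$, for $1\le j<k$. It then breaks it if $w_k+S_k\le0$, or if $w_k+S_k+[0,r]$ contains a threshold of step $k$. By the choice of $k$, one of these occurs whenever $S_k$ lies in a certain subinterval of length $r$ of $[-(k+2)a,(k+2)a]$.

For $|s|\le(j+3)a$, the interval $[s-4a,s+4a]$ meets $[-ja,ja]$ in a length at least $a$. By induction, the law of $S_k$ restricted to $\mathcal E$ thus has a density at least $\eta(a\eta)^{k-1}$ on $[-(k+2)a,(k+2)a]$. As $a\eta<1$, the interval breaks within $n+1$ steps with conditional probability at least $\eta(a\eta)^{n-1}r$. So (H2) holds with $B=\{\pr{A\mid\F_0}\ge\pr{A}/2\}$.
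\end{proof}

\section{The Queue with impatient customers}
\label{sec:queue}

Consider a single FIFO server. Customer $0$ requests a service time $\sigma$, and is lost unless this service can begin within a patience time $D$. The next customer arrives after a time $\xi$. The workload at arrival epochs is driven by (see \cite{BBH,MoyalFIFO})
$$\varphi(x)=\left[x+\sigma\car_{\{x\le D\}}-\xi\right]^+,$$
which is (\ref{eq:phi}) with $p=1$. Proposition \ref{pro:noise}, applied with non-negative noises, gives the following.

\begin{theorem}
\label{thm:queue}
For any non-negative perturbed input, the G/G/1+G queue has a stationary workload on a finite extension of the original space. It has finitely many ergodic stationary regimes, all carried by the finite set $H$. The backwards scheme started from any workload a.s. approaches $H$.
\end{theorem}

The first example below, a noisy variant of an example in \cite{Moyal}, shows that the extension cannot be avoided. The second one shows that the theorem is false without the perturbation.

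\medskip
\noindent\textbf{Example 1}\\
Take three independent i.i.d. sequences with smooth densities, such that $\xi\in[1,1.1]$, $\sigma\in[1.5,1.6]$ and $D\in[0,0.1]$. Then $H=\{0,(\sigma-\xi)\circ\theta^{-1}\}$, and $c=2$. A stationary workload vanishes at every second arrival exactly. It cannot be defined on the canonical space of the input, which is mixing.

\medskip
\noindent\textbf{Example 2}\\
Let the customers be i.i.d., of two equally likely types:
$$\mbox{type I: }(\sigma,\xi,D)=(a,a,1+a),\qquad\mbox{type II: }(\sigma,\xi,D)=(2,1,1),$$
where $a$ is uniform on $(0,1)$, drawn afresh for each customer. We claim that \emph{there is no stationary workload on any stationary extension}.

Type I fixes $x\le1+a$, and subtracts $a$ otherwise. Type II adds $1$ to $x\le1$, and subtracts $1$ otherwise. So $(0,2]$ is stable and every trajectory enters it. A stationary solution $(X_n)$ must therefore lie in $(0,2]$. Let $Y_n\in(0,1]$ equal $X_n$ modulo $1$. This stationary sequence is non-increasing, hence constant in $n$, equal to some $Y>0$.

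Almost surely, there are three consecutive customers of types I, II, I whose two values of $a$ are less than $Y$. One of the two customers of type I finds the workload $1+Y>1+a$. The sequence $(Y_n)$ then strictly decreases, a contradiction.

\subsection*{Independent case}
When the three input sequences are i.i.d. and independent, and $\pr{\sigma<\xi}>0$, the solution is known to be unique and defined on the original space \cite{BBH,Moyal,MoyalS}. We address the opposite situation, in which the server never idles. Only the service times are required to be independent.

\begin{proposition}
\label{pro:indep}
Consider a non-negative perturbed input in which the unperturbed service time is constant, so that the service times are i.i.d. with a smooth density $f$. Suppose that $0\notin H$ a.s., which is the case if $\sigma\wedge D>\xi$ a.s. Then $c=1$. The stationary workload $X$ is unique, it is defined on the original space, and $\Phi^n(x)\to X$ a.s., uniformly for bounded $x$.
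\end{proposition}
\begin{proof}
If $\sigma\wedge D>\xi$ then $\varphi$ does not vanish, so indeed $0\notin H$. Suppose that $c\ge2$, and define a finite measure on $\R_+$ by
$$\mu(E)=\esp{\Card\{(x,y)\in H^2;\ x\le D<y,\ y-x\in E\}}.$$
Apply (H2) to a short subinterval of $[\min H,\max H]$. The latter interval then breaks within $n_0$ steps with positive probability. As $0\notin H$, this must be due to a threshold, so $\mu\ne0$.

In one step, the distance $r$ between two points of $H$ becomes $|r-\sigma|$ if $D$ separates them, and is otherwise unchanged. Here $\sigma$ is independent of $(H,D)$, and $\varphi$ is a bijection onto $H\circ\theta$. By stationarity, $\mu$ is invariant for the classical reflected random walk $r\mapsto|r-\sigma|$. Its support $S$ is thus stable under $r\mapsto|r-s|$ whenever $f(s)>0$.

Choose $s,\varepsilon>0$ such that $f>0$ on $[s,s+\varepsilon]$. Subtracting $s$ repeatedly, we find $r\in S\cap[0,s]$. Applying the maps of $s$ and then of $s+t$ sends such an $r$ to $r+t$, for any $t\in[0,\varepsilon]$. Repeating this, we obtain $s\in S$. Hence $\int f\,d\mu>0$, which contradicts Corollary \ref{cor:collide}.
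\end{proof}

When $\sigma\wedge D>\xi$ a.s., two trajectories can only merge if a service time exactly equals their distance. So those started from two distinct fixed workloads a.s. never meet, and the above convergence is not due to renovation.

\section{Random double rotations}
\label{sec:rot}

Let $\T=\R/\Z$. In this section, $\|z\|$ is the distance from $z$ to $0$ in $\T$. Let $A$ be an arc of length $a\in(0,1)$, let $v$ be irrational, and let the $U\circ\theta^n$ be i.i.d. and uniform on $\T$. The recursion of \cite{GK} is driven by
$$\varphi(x)=x+v\,\car_A(x)+U.$$
The jump $v$ is now deterministic, so Theorem \ref{thm:main} does not apply. The equidistribution of its multiples will take the place of smoothness.

\begin{theorem}
\label{thm:rot}
For every such $A$ and $v$, the set $\bigcap_n\overline{\Phi^n(\T)}$ is a.s. a single point $X$. Consequently, $\sup_{x\in\T}\|\Phi^n(x)-X\|\to0$ a.s.
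\end{theorem}

For an arc $A'$ and a closed set $S$, let $\Gamma_{A'}(S)=\bigl((S\cap\overline{A'})+v\bigr)\cup(S\setminus\operatorname{int}A')$. As in Section \ref{sec:prelim}, the backwards images of $\T$ under the maps $\Gamma_A(\cdot)+U$ decrease to a non-empty compact set $K$, with $K\circ\theta=\Gamma_A(K)+U$. This set contains the one in the theorem, so it suffices to show that $K$ is a singleton.

Since $U$ is independent of $K$, the law of $K$ is rotation invariant. From now on $A'=A+U'$, where $U'$ is uniform and independent of $K$. Then $\Gamma_{A'}(K)=\Gamma_A(K-U')+U'$ has the same law as $K$. We set
$$w(z)=\pr{0\notin A',\,z\in A'}=\|z\|\wedge a\wedge(1-a).$$
The first lemma is the two-point synchronization of \cite{GK}, in a uniform version.

\begin{lemma}
\label{lem:two}
Let $(z_t)$ be the Markov chain that moves from $z$ to each of $z\pm v$ with probability $w(z)$, and otherwise stays at $z$. Then $\varepsilon_T:=\sup_z\frac1T\sum_{t<T}\mathbf E_z[w(z_t)]\to0$ as $T\to\infty$.
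\end{lemma}
\begin{proof}
If not, this Feller chain has an invariant probability $\mu$ with $\int w\,d\mu>0$. Testing invariance on characters shows that all non-trivial Fourier coefficients of $w\mu$ vanish. So $w\mu$ is a positive multiple of Lebesgue measure, which is impossible as $\int dz/w(z)=\infty$.
\end{proof}

Let $\nu(E)$ be the mean number of gaps of $K$ with length in $E$. By rotation invariance, the mean number of those having their left (or right) end in a given arc of length $\delta$ is $\delta\nu(E)$. Likewise,
\begin{equation}
\label{eq:V}
V(\delta):=\pr{K\cap[0,\delta]\ne\emptyset}=\esp{|K|}+\int(r\wedge\delta)\,\nu(dr).
\end{equation}

We read $K$ along an orbit of the rotation by $v$. Fix $\delta<a\wedge(1-a)$. For $j\in\Z$, let $K_j=K\cap[jv,jv+\delta]$, and let $d_j$ be its diameter ($0$ if $K_j=\emptyset$). The \emph{site} $j$ is \emph{occupied} if $K_j\ne\emptyset$. An occupied site is \emph{white} if $K_j\cap\overline{A'}=\emptyset$, \emph{black} if $K_j\subset\operatorname{int}A'$, and \emph{cut} otherwise. Given $K$, these three cases have probabilities $1-a-d_j$, $a-d_j$ and $2d_j$.

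Under $\Gamma_{A'}$, the points of a white site stay there, those of a black site $j$ move to site $j+1$, and a cut site does both. The whole picture is stationary in $j$. For $J\ge1$, let $E_J$ be the event that the sites $1,\dots,J-1$ are empty, and set
$$g_J=\pr{E_J,\ 0\mbox{ and }J\mbox{ occupied}},\qquad\psi_J=\pr{E_J,\ 0\mbox{ white},\ J\mbox{ black}}.$$
Set also $\psi_0=\pr{0\mbox{ is cut}}=2\esp{d_0}\le2\delta V(\delta)$. The balance of volumes here takes the following form.

\begin{lemma}
\label{lem:flux}
The sequence $(\psi_J)_{J\ge0}$ is non-increasing.
\end{lemma}
\begin{proof}
Let $J\ge1$. The sites $1,\dots,J$ are empty for $\Gamma_{A'}(K)$ if and only if $E_J$ holds, $0$ is empty or white, and $J$ is empty or black. This event has the same probability as $E_J\cap\{J\mbox{ empty}\}$. Let
$$E'=E_J\cap\{0\mbox{ occupied},\,J\mbox{ empty}\},\qquad E''=E_J\cap\{0\mbox{ empty},\,J\mbox{ occupied}\}.$$
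Cancelling the case where both $0$ and $J$ are empty, we obtain
$$\pr{E'}=\esp{(1-a-d_0)\car_{E'}}+\esp{(a-d_J)\car_{E''}}+\psi_J.$$
Now $\pr{E'}=\pr{E''}$: each is the probability that $J$ given consecutive sites are empty, minus that for $J+1$ sites. Hence
$$\psi_J=\esp{d_0\car_{\{1,\dots,J\mbox{ \scriptsize empty}\}}}+\esp{d_0\car_{\{-J,\dots,-1\mbox{ \scriptsize empty}\}}}.$$
This also holds for $J=0$, and the right-hand side is non-increasing in $J$.
\end{proof}

Let $q_k$ be the denominators of the convergents of $v$. Put $\delta_k=\|q_kv\|$ and $n_k=\lfloor q_{k+1}/q_k\rfloor$. We write $q=q_k$ and $Q=q_{k+1}$, and always take $k$ large. We use the classical facts (see \cite{Khinchin})
$$\frac1{2Q}<\delta_k<\frac1Q,\qquad\|Jv\|\ge\delta_k\ \mbox{ for }0<J<Q,\qquad\delta_{k-1}=n_k\delta_k+\delta_{k+1}.$$
Moreover (see \cite{Sos}), the points $jv$, $0\le j<q+Q$, divide $\T$ into arcs of lengths $\delta_k$ and $\delta_{k+1}$. So for $\delta=\delta_k$, the arcs of any $2Q$ consecutive sites cover $\T$. We first show that $K$ has few gaps.

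\begin{lemma}
\label{lem:upper}
We have $|K|=0$ a.s., and $V(\delta_k)/\delta_k\le C\log q_{k+1}$ for a constant $C$.
\end{lemma}
\begin{proof}
Suppose that $0$ and $J$ are occupied, that $0\notin A'$ and that $Jv\in A'$. Then $0$ is white and $J$ is black, unless the left end of $A'$ lies in $[0,\delta]$ or its right end lies in $[Jv,Jv+\delta]$. Hence $g_J\,(w(Jv)-2\delta)\le\psi_J\le\psi_0$.

Take $\delta=b/(Q\log Q)$, for a constant $b>0$. For $k$ large and $0<J<Q$, we have $w(Jv)-2\delta\ge(a\wedge(1-a))\|Jv\|$. The points $Jv$, $0\le J<Q$, are $1/(2Q)$-separated, so $\sum_{0<J<Q}\|Jv\|^{-1}=O(Q\log Q)$. By stationarity, $\sum_Jg_J=V(\delta)$ and $\sum_JJg_J\le1$. Therefore, for some $C_1$ depending only on $a$,
$$V(\delta)\le\frac1Q+C_1\psi_0\,Q\log Q\le\frac1Q+2C_1b\,V(\delta).$$
With $b=1/(4C_1)$ we get $V(\delta)\le2/Q$. Both claims follow from (\ref{eq:V}), since $V(\delta)/\delta$ is non-increasing and $\delta\le\delta_k$.
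\end{proof}

From now on $\delta=\delta_k$. In particular $V(\delta)\to0$ and $Q\psi_0\le2V(\delta)\to0$ as $k\to\infty$.

\begin{lemma}
\label{lem:long}
We have $\sum_JJ\psi_J\to0$ as $k\to\infty$.
\end{lemma}
\begin{proof}
Let $A_0,A_1,\dots$ be independent copies of $A'$, independent of $K$. Put $K(0)=K$ and $K(t+1)=\Gamma_{A_t}(K(t))$. For the set $K(t)$, let $\lambda_t$ be the last occupied site $\le0$, and $\rho_t$ the first occupied site $\ge1$. As $(K(t),A_t)$ has the law of $(K,A')$, for every $t$,
$$\sum_JJ\psi_J=\pr{\mbox{at step $t$, $\lambda_t$ is white and $\rho_t$ is black}}.$$
Let $x_0$ and $y_0$ be the leftmost points of $K_{\lambda_0}$ and $K_{\rho_0}$. Let $x_t,y_t$ be their trajectories under the maps $x\mapsto x+v\car_{A_t}(x)$. Their difference is the chain of Lemma \ref{lem:two}.

Fix $T$. Outside an event of probability at most $(T+1)V(\delta)+T(4Q+T+1)\psi_0=o(1)$, the sites $-T,\dots,0$ are initially empty, and no site of $[-2Q,2Q+T]$ is cut before time $T$. Note that $-2Q\le\lambda_0$ and $\rho_0\le2Q$.

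The contents of $\lambda_t$ and $\rho_t$ then move as blocks, by $0$ or $1$ site at each step. The first block does not pass site $0$. No other point can come strictly between the two blocks, since it also moves by $0$ or $1$ site. So for all $t<T$, the point $x_t$ belongs to the site $\lambda_t$, and $y_t$ to the site $\rho_t$. Hence $\sum_JJ\psi_J\le\esp{w(y_t-x_t)}+o(1)$. Averaging over $t<T$ gives $\limsup_k\sum_JJ\psi_J\le\varepsilon_T$, and $T$ is arbitrary.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rot}]
We estimate in two ways the quantity
$$\Sigma_k=\frac1{\delta^2}\sum_{m=0}^{n_k-1}\frac{\psi_{mq}}{m+1}.$$

\emph{Upper bound.} As $qv\equiv\pm\delta$, the arcs of the sites $0,q,2q,\dots$ are adjacent. Let $2\le m<n_k$. On the event defining $g_{mq}$, the set $K$ has a gap with length in $((m-1)\delta,(m+1)\delta]$, and with one specified end in $[0,\delta]$. Given $K$, the sites $0$ and $mq$ are then white and black with probability at most $(m+1)\delta$. So
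$$\frac{\psi_{mq}}{m+1}\le\delta^2\,\nu\bigl(((m-1)\delta,(m+1)\delta]\bigr).$$
For $m=0,1$, we use that $|K|=0$. The diameter $d_0$ is then the total length of the gaps contained in $[0,\delta]$, so $\psi_q\le\psi_0\le2\delta\int_{(0,\delta]}r\,\nu(dr)$. As $n_k\delta_k\le\delta_{k-1}$, we get
$$\Sigma_k\le3\int_{(0,\delta_k]}\frac r{\delta_k}\,\nu(dr)+2\,\nu\bigl((\delta_k,\delta_{k-1}]\bigr).$$
Since $\delta_{k-1}\ge2\delta_{k+1}$, the sum of $r/\delta_k$ over the $k\le n$ with $\delta_k\ge r$ is at most $4(1\wedge r/\delta_n)$. Summing from a fixed large $k_0$, we obtain from (\ref{eq:V}) and Lemma \ref{lem:upper} that
\begin{equation}
\label{eq:upper}
\sum_{k=k_0}^n\Sigma_k\le14\,\frac{V(\delta_n)}{\delta_n}\le14\,C\log q_{n+1}.
\end{equation}

\emph{Lower bound.} Suppose that $K$ is not a.s. a singleton. Then with some probability $c_0>0$, it has a point outside $\overline{A'}$ and a point in $\operatorname{int}A'$. The first one belongs to a site of $[0,2Q)$, and the second one to a site of $[2Q,4Q)$. So some site of $[0,4Q)$ is either cut, or white with the next occupied site black. Hence $c_0\le4Q\sum_{J\ge0}\psi_J$.

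Fix $\eta\in(0,1)$. By Lemma \ref{lem:long}, $\sum_{J\ge\eta Q}\psi_J=o(1/Q)$. So for $k$ large, $\sum_{0\le J<\eta Q}\psi_J\ge c_0/(5Q)$. This sum has at most $2\eta Q$ terms, whose mean is thus at least $c_0\delta^2/(10\eta)$.

Let $N=1\vee\lfloor\eta Q/q\rfloor\le n_k$. By Lemma \ref{lem:flux}, the mean of the $\psi_{mq}$, $0\le m<N$, is at least as large. Chebyshev's inequality for two non-increasing sequences then gives
$$\Sigma_k\ge\frac{c_0}{10\eta}\sum_{m<N}\frac1{m+1}\ge\frac{c_0}{10\eta}\log(N+1).$$
As $N+1\ge2\vee(\eta Q/q)$, we have $\log(Q/q)\le\log_2(2/\eta)\log(N+1)$. So for all large $k$,
$$\Sigma_k\ge\frac{c_0}{10\,\eta\log_2(2/\eta)}\,\log\frac{q_{k+1}}{q_k}.$$
Sum over $k$ and compare with (\ref{eq:upper}). We find $c_0\le140\,C\eta\log_2(2/\eta)$, which is false for $\eta$ small. Hence $K$ is a.s. a singleton. The uniform convergence follows, since the compact sets $\overline{\Phi^n(\T)}$ decrease to it.
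\end{proof}

\end{document}
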